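# Tilted Inverse: General Mechanisms for Monotonic Functions with Vector, Set, and Lattice Values under User Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Shifted Inverse mechanism privately releases any monotonic function with values in $\{0,\dots,D\}$. Its output lies between the true answer and the answer after $O(\frac1\varepsilon\log D)$ users are deleted. We extend this guarantee from single numbers to structured outputs, under pure user-level $\varepsilon$-differential privacy with $\varepsilon\le1$ and constant failure probability.

For every monotonic function that returns $d$ such numbers, one set of $O(\frac d\varepsilon\log(dD))$ deleted users accounts for all coordinates. This is optimal in the worst case, and composition needs $d$ times as many. Every set-valued query that is monotonic under inclusion can be answered *exactly* on a sub-instance that omits $O(b/\varepsilon)$ users, where $b\ge 1$ bounds the bit length of the true answer. For every finite lattice $L$ of outputs, the worst-case number of deletions is $\frac1\varepsilon\log|L|$, up to a factor polylogarithmic in the number of join-irreducible elements of $L$.

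The general mechanisms may take exponential time. For group-by sums with at most $\ell$ users per tuple, we give a polynomial-time version that loses a factor of $\ell\cdot\mathrm{polylog}(D)$.

**Keywords:** Differential privacy; Monotonic function; Lattice

## 1 INTRODUCTION

Under user differential privacy (user-DP), one person may contribute any number of tuples, alone or with others. Most queries then have very large global sensitivity, so accuracy has to be measured instance by instance. Fang, Dong, and Yi [14] showed that monotonicity is enough to do this well. Their Shifted Inverse mechanism handles any monotonic function, and its error is at most the effect of deleting logarithmically many users. It has since become a building block for the private evaluation of black-box functions [20, 26].

Shifted Inverse returns a single number, but most monotonic queries return more. A group-by query returns a vector, a conjunctive or Datalog query returns a relation, and a connectivity query returns a partition. Fang et al. asked whether their framework extends to vector-valued functions such as the degree distribution. We answer this question with a tight bound, and then treat sets and arbitrary finite lattices.

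### 1.1 The User-DP Model

We work in the model of [14]. An instance $V$ assigns a multiset $V(x)$ of tuples to each nonempty set $x$ of at most $\ell$ users, who own these tuples jointly. The total number $|V|$ of tuples is finite. Write $V'\preceq V$ if $V'(x)\subseteq V(x)$ for all $x$. If the two instances also differ only on sets $x$ that contain one user $u$, then $V'$ is a *down neighbor* of $V$ with *witness* $u$.

Two instances are neighbors if one is a down neighbor of the other. A mechanism $M$ is $\varepsilon$-DP if $\Pr[M(V)\in E]\le e^\varepsilon\Pr[M(V')\in E]$ for all neighbors $V,V'$ and all events $E$. Node-DP for graphs is a special case with $\ell=2$.

For a set $U$ of users, $V-U$ is the instance obtained by emptying $V(x)$ for every $x$ that meets $U$. We write $[D]=\{0,\dots,D\}$, where $D\ge1$. Throughout, $0<\varepsilon\le1$, the failure probability satisfies $0<\beta\le\frac13$, and logarithms inside $O(\cdot)$ are taken to be at least 1.

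### 1.2 Monotonic Functions with Ordered Outputs

Let $P$ be a public partially ordered set. A function $f$ from instances to $P$ is *monotonic* if $V'\preceq V$ implies $f(V')\le f(V)$. We consider three kinds of output.

- **Vectors.** Here $P=[D]^d$, ordered coordinatewise. Each coordinate may be any monotonic function, such as a sum, a maximum, or a distinct count.
- **Sets.** Here $P$ consists of the finite subsets of a countable universe $A$, ordered by inclusion. This covers unions of conjunctive queries and positive Datalog.
- **Lattices.** Here $P=L$ is a family of subsets of a finite universe $A$ that contains $A$ and is closed under intersection. Every finite lattice has this form, with $A$ its set of join-irreducible elements. Examples are partitions, subspaces, and hierarchical clusterings.

### 1.3 Deletion Radius

The guarantee of Shifted Inverse makes sense in any partial order.

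**Definition 1.** A set $U$ of users *explains* an output $y$ on $V$ if
$$f(V-U)\le y\le f(V).$$
It explains $y$ *exactly* if $y=f(V-U)$. A mechanism has *(exact) radius* $\rho$ on $V$ if, with probability at least $1-\beta$, some set of at most $\rho$ users explains its output (exactly). When $V$ is not mentioned, the bound holds for all $V$.

The set $U$ is not released. What matters is that a single $U$ serves the whole output. For every monotonic $g:P\to\mathbb R$, even one chosen after the release, $g(y)$ then lies between $g(f(V-U))$ and $g(f(V))$. A small radius also gives down neighborhood optimality in all $\ell_p$ norms at once (Section 3.3).

Composition does not give a small radius. Consider $d$ large counts over disjoint sets of users, with one tuple per user. Run with budget $\varepsilon/d$, Shifted Inverse aims about $\frac d\varepsilon\log D$ below each count. Explaining all $d$ answers therefore takes about $\frac{d^2}\varepsilon\log D$ users. In this example one could exploit the disjointness, but a general monotonic function comes with no such structure.

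### 1.4 Our Results

We show that the price of privacy for a monotonic query is governed by the length of its output. All the mechanisms below satisfy pure $\varepsilon$-DP. The bounds in (1)–(3) do not depend on $\ell$ or on the number of users.

1. **Vectors (Theorems 5.2 and 7.2).** Every monotonic function into $[D]^d$ has a mechanism of radius $O(\frac d\varepsilon\log\frac{dD}\beta)$. The coordinatewise maximum requires this radius, so the bound is tight in all four parameters.

2. **Exact answers (Theorem 4.1 and Corollary 4.2).** Every monotonic set-valued query has a mechanism whose exact radius on $V$ is
$$O\Big(\tfrac1\varepsilon\big(\mathrm{bits}(f(V))+(|f(V)|+1)\log\tfrac1\beta\big)\Big).$$
Here $\mathrm{bits}(\cdot)$ is the total length of the answer tuples in a public prefix-free code. No bound on the size of the answer is needed in advance. Without monotonicity under inclusion, the exact radius can be exponential in the length of the answer (Theorem 7.3).

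3. **Lattices (Theorems 6.2 and 7.1).** Every monotonic function into a finite lattice $L\subseteq2^A$ has a mechanism of radius
$$O\Big(\tfrac1\varepsilon\log|L|\cdot\log^2|A|\cdot\log\tfrac{|A|}\beta\Big).$$
For every $L$, some monotonic function requires radius at least $\frac1\varepsilon\ln|L|-1$. The gap is polynomial in the length of one answer tuple and in $\log\frac1\beta$.

4. **Polynomial time (Theorem 8.2).** For $d$ group-by sums of nonnegative integers, each at most $D$, we obtain radius $O(\frac{\ell d}\varepsilon\log^2D\log\frac{d\log D}\beta)$ in polynomial time.

The mechanisms in (1)–(3) search over sets of users and may take exponential time. As in [14], their privacy relies on $f$ being monotonic.

All four results use one idea. Shifted Inverse avoids overshooting $f(V)$ by moving its target down, and in $d$ dimensions it pays for this move $d$ times. We instead tilt the base measure of the exponential mechanism toward small outputs. An output that overshoots is then outweighed by a smaller output with the same score, and the mechanism can be used to certify many facts about $f(V)$ in one step.

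## 2 RELATED WORK

**Scalar functions.** Shifted Inverse [14] builds on the exponential mechanism [22] and inverse sensitivity [2], and it uses the optimality notion of [10]. Our score $\mathrm{len}$ is the one in Steinke's reformulation [27], read in a partial order. Linder et al. [20] removed the monotonicity assumption for scalar functions. Dick et al. [9] studied a related subset-based optimality, and [3, 26] reduced the number of evaluations of $f$ in statistical settings.

**Vector-valued functions.** Composition of Shifted Inverse gives radius $O(\frac{d^2}\varepsilon\log\frac{dD}\beta)$. Under approximate DP, advanced composition lowers the dependence on $d$ to $\tilde O(d^{3/2})$.

Afzali, Ashtiani, and Smith [1] evaluate an arbitrary function with a finite range $Y\subset\mathbb R^d$. Their output lies in the convex hull of its values after at most $\lambda$ deletions. They obtain $\lambda=O(\frac{d^3}\varepsilon\log\frac{|Y|}\beta)$ under pure DP, and a $d^{2.5}$ dependence under approximate DP. For monotonic $f$, Carathéodory's theorem turns this into radius $(d+1)\lambda$. Their guarantee is of a stronger kind than ours and does not need monotonicity, but it uses many more deletions.

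Specialized mechanisms with norm-based error bounds are known for multiple join sums [11] and degree distributions [8, 24]. For axis-aligned rectangles, a loss nearly linear in $d$ is known under approximate DP [7, 25]. Those algorithms remove explicit slices of the data, which a general monotonic function does not provide.

**Sets and closures.** Private set union [15] releases a subset of the union of the users' items. Kaplan et al. [19] release, under $(\varepsilon,\delta)$-DP, a subspace of the input span that misses $O(\frac{d^2}\varepsilon\log\frac d\delta)$ input vectors. This is Definition 1 for one particular function.

Moran and Yan [23] give an approximate-DP selection theorem for candidates that carry a rank, and apply it to spans. They map candidates between ranks and count preimages, which is the closest relative we know of our proof of Theorem 4.1. Their map relates neighboring datasets and is used to prove privacy. Ours stays within one instance and is used to prove correctness.

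**Tools.** Lemma 5.1 is a known fact from social choice, where the object it produces is essentially a Condorcet winning set [13]. A constant bound on its size follows from Jiang, Munagala, and Wang [18], and Charikar et al. [4] reduced the constant to six. We include a short proof of a weaker constant, based on the stable lotteries of [5]. Lemma 6.1 is a standard net argument [17], and its use is inspired by Clarkson's sampling algorithm [6]. Theorem 7.1 is a packing argument [16].

## 3 PRELIMINARIES

### 3.1 Differential Privacy

We use three standard facts [12, 22].

- *Composition.* An adaptive composition of $\varepsilon_j$-DP mechanisms is $(\sum_j\varepsilon_j)$-DP.
- *Group privacy.* Under $\varepsilon$-DP, the probabilities of an event on $V$ and on $V-U$ differ by a factor of at most $e^{\varepsilon|U|}$.
- *The exponential mechanism.* Let $Y$ be finite, and suppose $s(\cdot,y)$ has sensitivity at most 1 for every $y\in Y$. Sampling $y$ with probability proportional to $\exp(\frac\varepsilon2s(V,y))$ is $\varepsilon$-DP. With probability at least $1-\beta$, the sampled score is within $\frac2\varepsilon\ln\frac{|Y|}\beta$ of the maximum.

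A score may be $-\infty$, with weight zero, provided it is then $-\infty$ on all neighbors too.

### 3.2 Deletion Distances

A set $\mathcal Q$ of instances is *down-closed* if $V\in\mathcal Q$ and $V'\preceq V$ imply $V'\in\mathcal Q$. Let $\mathrm{del}(V,\mathcal Q)=\min\{|U|:V-U\in\mathcal Q\}$, where $\min\emptyset=\infty$.

**Lemma 3.1.** *If $\mathcal Q$ is down-closed and $V'$ is a down neighbor of $V$, then*
$$\mathrm{del}(V',\mathcal Q)\le\mathrm{del}(V,\mathcal Q)\le\mathrm{del}(V',\mathcal Q)+1.$$

*Proof.* Let $u$ be the witness. For every $U$, we have $V-(U\cup\{u\})\preceq V'-U\preceq V-U$. ∎

For monotonic $f$, the lemma applies to
$$\mathrm{len}(V,y)=\min\{|U|:f(V-U)\le y\}.$$

### 3.3 Down Neighborhood Optimality

Call a pseudometric $\Delta$ on $P$ *order-respecting* if $y\le y'\le y''$ implies $\Delta(y',y'')\le\Delta(y,y'')$. Examples are weighted $\ell_p$ distances, the size of the symmetric difference, and $|g(y)-g(y')|$ for any monotonic $g$.

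The error of a mechanism on an instance is the infimum of the $\xi$ for which its output is within $\Delta$-distance $\xi$ of the true answer with probability at least $\frac23$. Let $\mathcal L(V,\rho)$ be the infimum, over all $\varepsilon$-DP mechanisms, of the largest error on instances $\bar V\preceq V$ within $\rho$ neighbor steps of $V$. A mechanism is *$(\rho,c)$-down neighborhood optimal* [10, 14] if its error on every $V$ is at most $c\,\mathcal L(V,\rho)$.

The next lemma is the argument of [14, Theorems 3.4 and 4.4] for a general distance.

**Lemma 3.2.** *Let $\varepsilon<\ln2$. A mechanism of radius $\rho\ge1$ is $(\rho,2\rho)$-down neighborhood optimal for every order-respecting pseudometric.*

*Proof.* Let $V_1,V_2$ be neighbors in the $\rho$-down neighborhood of $V$. Suppose an $\varepsilon$-DP mechanism has error less than $\frac12\Delta(f(V_1),f(V_2))$ on both. Its two success events are then disjoint, so $1\ge\frac23+\frac23e^{-\varepsilon}$, which is false. Hence $\Delta(f(V_1),f(V_2))\le2\mathcal L(V,\rho)$.

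Now let $U$ explain $y$, with $|U|\le\rho$. Deleting the users of $U$ one at a time gives
$$\Delta(y,f(V))\le\Delta(f(V-U),f(V))\le2\rho\,\mathcal L(V,\rho).\qquad∎$$

## 4 A GENERAL MECHANISM FOR EXACT ANSWERS

### 4.1 The Mechanism

The score $-\mathrm{len}(V,y)$ has low sensitivity, but it does not penalize an output for being too large. In particular, every $y\ge f(V)$ receives the best possible score. We supply the missing penalty through a base measure that does not depend on the data.

**Definition 2.** Let $P$ be a countable partial order with least element $\bot$. A function $\mu:P\to(0,1]$ is *$\beta$-steep* if $\mu(\bot)=1$ and
$$\sum_{y>z}\mu(y)\le\frac\beta2\,\mu(z)\qquad\text{for all }z\in P.$$

Taking $z=\bot$ shows that $\sum_y\mu(y)\le2$.

> **Algorithm 1:** `TiltedInverse`
>
> **Input:** an instance $V$, a monotonic $f$ into $P$, a $\beta$-steep $\mu$, and a budget $\varepsilon$
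>
> Return $y\in P$ with probability proportional to $w_V(y)=\mu(y)\,e^{-\varepsilon\,\mathrm{len}(V,y)}$.

The normalizer $Z_V=\sum_yw_V(y)$ is at most 2. It is positive because $\mathrm{len}(V,f(V))=0$.

### 4.2 Analysis

**Theorem 4.1.** *`TiltedInverse` is $\varepsilon$-DP. On every $V$, it has exact radius*
$$r=\min_{U^*}\left(|U^*|+\frac1\varepsilon\ln\frac4{\beta\,\mu(f(V-U^*))}\right).$$

*Proof.* Let $V'$ be a down neighbor of $V$. Lemma 3.1 gives $w_V\le w_{V'}\le e^\varepsilon w_V$, and hence $Z_V\le Z_{V'}\le e^\varepsilon Z_V$. So the two probabilities of any output differ by a factor of at most $e^\varepsilon$.

For each $y$ with $\mathrm{len}(V,y)<\infty$, fix a smallest set $U_y$ with $f(V-U_y)\le y$, and let $\pi(y)=f(V-U_y)$. The set $U_y$ shows that $\mathrm{len}(V,\pi(y))\le\mathrm{len}(V,y)$. The reverse inequality holds because $\pi(y)\le y$. Thus $y$ and $\pi(y)$ have the same score, and
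$$\sum_{y:\,\pi(y)\ne y}w_V(y)=\sum_ze^{-\varepsilon\,\mathrm{len}(V,z)}\sum_{y>z:\ \pi(y)=z}\mu(y)\le\frac\beta2Z_V.$$
Except with probability $\beta/2$, the output therefore satisfies $y=f(V-U_y)$, where $|U_y|=\mathrm{len}(V,y)$.

Next let $U^*$ attain the minimum in the statement, and put $y^*=f(V-U^*)$. The outputs with $\mathrm{len}(V,y)>r$ have total weight at most
$$2e^{-\varepsilon r}=\frac\beta2\,\mu(y^*)\,e^{-\varepsilon|U^*|}\le\frac\beta2\,w_V(y^*)\le\frac\beta2Z_V.$$
A union bound completes the proof. ∎

We now construct steep measures. For a lattice $L\subseteq2^A$, let $\mathrm{cl}(S)$ be the smallest member of $L$ that contains $S$. Let $\mathrm{ht}(y)$ be the number of steps in a longest chain from $\bot=\mathrm{cl}(\emptyset)$ to $y$. When $L=2^A$, we have $\mathrm{ht}(y)=|y|$.

**Corollary 4.2.** *Let $f$ be monotonic.*

*(a) Suppose that $f$ returns finite subsets of a countable set $A$, and that each $a\in A$ has length $|a|$ in a public prefix-free binary code. Let $\mathrm{bits}(S)=\sum_{a\in S}|a|$. There is an $\varepsilon$-DP mechanism whose exact radius on $V$ is*
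$$\frac1\varepsilon\Big(\mathrm{bits}(f(V))+(|f(V)|+1)\ln\frac4\beta\Big).$$

*(b) Suppose that $f$ takes values in a finite lattice $L\subseteq2^A$. There is an $\varepsilon$-DP mechanism whose exact radius on $V$ is*
$$\min_{U^*}\Big(|U^*|+\frac{\mathrm{ht}(f(V-U^*))+1}\varepsilon\ln\frac{4|A|}\beta\Big).$$

*Proof.* If positive numbers $p_a$ have sum at most $\beta/4$, then
$$\sum_{B\ne\emptyset}\ \prod_{a\in B}p_a\le e^{\beta/4}-1\le\frac\beta2,\tag{1}$$
where $B$ ranges over finite subsets of $A$.

(a) Set $p_a=\frac\beta42^{-|a|}$ and $\mu(S)=\prod_{a\in S}p_a$. By Kraft's inequality and (1), $\mu$ is $\beta$-steep. Apply Theorem 4.1 with $U^*=\emptyset$.

(b) Set $p=\frac\beta{4|A|}$ and $\mu(y)=p^{\mathrm{ht}(y)}$. Fix $z\in L$. Every $y>z$ can be reached from $z$ by repeatedly adding a missing element of $y$ and taking the closure. Each step increases the height. So the added elements form a nonempty set $B_y$ with
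$$y=\mathrm{cl}(z\cup B_y)\qquad\text{and}\qquad|B_y|\le\mathrm{ht}(y)-\mathrm{ht}(z).$$
The map $y\mapsto B_y$ is injective, and $\mu(y)\le\mu(z)\,p^{|B_y|}$. By (1), $\mu$ is $\beta$-steep, and Theorem 4.1 applies. ∎

Exactness is expensive when the order has long chains, and Theorem 7.3 shows that this cannot be avoided. The next two sections handle long chains by calling Corollary 4.2(b) only on auxiliary queries that have short answers.

## 5 VECTOR-VALUED FUNCTIONS

### 5.1 The Mechanism

Let $f$ take values in $[D]^d$. The exponential mechanism over this range needs a score margin of $\tau\approx\frac d\varepsilon\log D$. A direct analogue of Shifted Inverse would look for a target that stays below $f$ in every coordinate after any $\tau$ deletions. Explaining such a target can take $d\tau$ users.

We ask only that *half* of the coordinates stay below $f$, where the half may depend on the deleted users. Some target of this kind is explained by $O(\tau)$ users. We select one privately, use `TiltedInverse` to certify half of its coordinates, and repeat on the others.

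For a nonempty set $I$ of coordinates and $y\in[D]^I$, define
$$\mathrm{len}_I(V,y)=\min\{|U|:f_i(V-U)\le y_i\text{ for all }i\in I\},$$
$$\mathrm{rob}_I(V,y)=\min\{|U|:f_i(V-U)<y_i\text{ for more than }|I|/2\text{ coordinates }i\in I\}.$$
Both have sensitivity at most 1 by Lemma 3.1.

> **Algorithm 2:** `VectorInverse`
>
> **Input:** an instance $V$, a monotonic $f$ into $[D]^d$, and parameters $\varepsilon,\beta$
>
> Set $I\leftarrow\{1,\dots,d\}$, $\hat y\leftarrow0$, and $\beta'\leftarrow\beta/(2d)$.
>
> For $j=0,\dots,\lfloor\log_2d\rfloor$, as long as $I\neq\emptyset$:
>
> 1. Set $\varepsilon_j\leftarrow\frac\varepsilon8(\frac34)^j$ and $\tau_j\leftarrow\Big\lceil\frac{2d}{2^j\varepsilon_j}\ln\frac{8d^2(D+1)}\beta\Big\rceil$.
> 2. *Propose.* Select $y\in[D]^I$ by the exponential mechanism with budget $\varepsilon_j$ and score $s(V,y)=\min\{\mathrm{rob}_I(V,y),\ 30\tau_j-\mathrm{len}_I(V,y)\}$.
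> 3. *Certify.* Apply Corollary 4.2(b), with lattice $2^I$ and parameters $\varepsilon_j,\beta'$, to $g(V)=\{i\in I:f_i(V)\ge y_i\}$. Let $S$ be the result.
> 4. Set $\hat y_i\leftarrow y_i$ for all $i\in S$, and set $I\leftarrow I\setminus S$.
>
> Return $\hat y$.

### 5.2 Analysis

We first show that a good target exists. In voting terms, the coordinates are voters, the vectors are candidates, and each voter prefers smaller values.

**Lemma 5.1** (cf. [4, 18])**.** *Let $\mathcal F\subset\mathbb R^I$ be finite and nonempty. There is a vector $y$, equal to the coordinatewise minimum of at most nine members of $\mathcal F$, such that every $z\in\mathcal F$ has $z_i<y_i$ for at most $|I|/2$ coordinates.*

*Proof.* Let $\phi(y,z)$ be the fraction of coordinates with $z_i<y_i$. Among four vectors, at most one is the strict minimum in any given coordinate. By symmetry, any four independent and identically distributed vectors satisfy
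$$\mathbb E\,\phi(\min(Z_1,Z_2,Z_3),Z_4)\le\tfrac14.\tag{2}$$

Consider the finite zero-sum game in which one player chooses a minimum $Y$ of three members of $\mathcal F$, the other chooses $z\in\mathcal F$, and the first player pays $\phi(Y,z)$. By (2), the first player can hold any mixed strategy of the second to $\frac14$. The minimax theorem gives a distribution $\nu$ on such minima with
$$\mathbb E_{Y\sim\nu}\,\phi(Y,z)\le\tfrac14\qquad\text{for all }z\in\mathcal F.$$

Now apply (2) to $\nu$. Some minimum $y$ of three vectors in the support of $\nu$ satisfies $\mathbb E_{Y\sim\nu}\,\phi(y,Y)\le\frac14$. If $z_i<y_i$, then $z_i<Y_i$ or $Y_i<y_i$. Hence $\phi(y,z)\le\phi(y,Y)+\phi(Y,z)$ for every $Y$. Averaging over $\nu$ gives $\phi(y,z)\le\frac12$. ∎

**Theorem 5.2.** *For every monotonic $f$ into $[D]^d$, `VectorInverse` is $\varepsilon$-DP and has radius $O(\frac d\varepsilon\log\frac{dD}\beta)$.*

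*Proof.* For any fixed $I$, the score has sensitivity at most 1. For any fixed $I$ and $y$, the function $g$ is monotonic. So round $j$ is $2\varepsilon_j$-DP, and $\sum_j2\varepsilon_j\le\varepsilon$.

There are at most $d$ rounds. With probability at least $1-\beta$, every Propose and Certify step meets its guarantee for failure probability $\beta'$. Assume this happens. We show by induction that $|I|\le d/2^j$ at the start of round $j$.

Apply Lemma 5.1 to the vectors $(f_i(V-U))_{i\in I}$ with $|U|\le3\tau_j$, and call the result $y^*$. Then $\mathrm{rob}_I(V,y^*)>3\tau_j$. Deleting the union of the nine sets of users shows that $\mathrm{len}_I(V,y^*)\le27\tau_j$. Thus $s(V,y^*)\ge3\tau_j$.

Since $1\le|I|\le d/2^j$, the exponential mechanism loses at most
$$\frac2{\varepsilon_j}\ln\frac{(D+1)^{|I|}}{\beta'}\le\tau_j.$$
The proposed vector therefore satisfies
$$\mathrm{rob}_I(V,y)\ge2\tau_j\qquad\text{and}\qquad\mathrm{len}_I(V,y)\le28\tau_j.\tag{3}$$

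By Corollary 4.2(b) with $U^*=\emptyset$, we have $S=g(V-U)$ for some $U$ with
$$|U|\le\frac{|I|+1}{\varepsilon_j}\ln\frac{4|I|}{\beta'}\le\tau_j<\mathrm{rob}_I(V,y).$$
Because this answer is exact, $I\setminus S$ is precisely the set of $i\in I$ with $f_i(V-U)<y_i$. The definition of $\mathrm{rob}_I$ gives $|I\setminus S|\le|I|/2$. This completes the induction, and it shows that $I$ is empty at the end.

By (3), there is a set $W_j$ of at most $28\tau_j$ users with $f_i(V-W_j)\le y_i$ for all $i\in I$. Also $S\subseteq g(V)$ by monotonicity. So every coordinate fixed in round $j$ satisfies
$$f_i(V-W_j)\le\hat y_i\le f_i(V).$$
Hence $\bigcup_jW_j$ explains $\hat y$, and its size is at most
$$28\sum_j\tau_j\le28\Big(d+\frac{16d}\varepsilon\ln\frac{8d^2(D+1)}\beta\sum_{j\ge0}\big(\tfrac23\big)^j\Big)=O\Big(\frac d\varepsilon\log\frac{dD}\beta\Big).\qquad∎$$

## 6 LATTICE-VALUED FUNCTIONS

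### 6.1 The Mechanism

Let $L\subseteq2^A$ be a finite lattice with $|L|\ge2$. A general lattice has no coordinates to halve, but it allows deduction: once we know that $S\subseteq f(V)$, we know that $\mathrm{cl}(S)\subseteq f(V)$.

We examine $A$ through a sequence of samples that double in size. The samples are chosen so that the answer on one of them implies all but $O(\log|L|)$ elements of the answer on the next. Put $J=\lceil\log_2|A|\rceil$ and $m=\lceil2\log_2|L|\rceil$.

**Lemma 6.1.** *There are sets $R_0\subseteq\dots\subseteq R_J=A$ with $|R_0|=1$ such that, for all $j<J$ and all $y,z\in L$,*
$$(z\setminus y)\cap R_j=\emptyset\quad\Longrightarrow\quad|(z\setminus y)\cap R_{j+1}|\le m.$$

*Proof.* Given $R_{j+1}$, choose a uniformly random subset of size $\lceil|R_{j+1}|/2\rceil$. It misses a fixed set of more than $m$ elements of $R_{j+1}$ with probability at most $2^{-m-1}$. There are $|L|^2\le2^m$ pairs $(y,z)$, so some choice of $R_j$ works for all of them. After $J$ halvings, one element remains. ∎

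These sets depend only on $L$, so they are public.

> **Algorithm 3:** `LatticeInverse`
>
> **Input:** an instance $V$, a monotonic $f$ into $L\subseteq2^A$, and parameters $\varepsilon,\beta$
>
> Set $\varepsilon'\leftarrow\frac\varepsilon{J+1}$, $\beta'\leftarrow\frac\beta{J+1}$, and $y_{-1}\leftarrow\mathrm{cl}(\emptyset)$.
>
> For $j=0,\dots,J$:
>
> 1. Apply Corollary 4.2(b), with lattice $2^A$ and parameters $\varepsilon',\beta'$, to $g_j(V)=(f(V)\setminus y_{j-1})\cap R_j$. Let $S_j$ be the result.
> 2. Set $y_j\leftarrow\mathrm{cl}(y_{j-1}\cup S_j)$.
>
> Return $y_J$.

### 6.2 Analysis

The answer $g_j(V)$ may be long. It becomes short once we delete the users who explain the previous round, and the minimum over $U^*$ in Corollary 4.2(b) lets us use this without knowing who they are.

**Theorem 6.2.** *For every monotonic $f$ into a finite lattice $L\subseteq2^A$, `LatticeInverse` is $\varepsilon$-DP and has radius*
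$$O\Big(\frac1\varepsilon\log|L|\cdot\log^2|A|\cdot\log\frac{|A|}\beta\Big).$$

*Proof.* Given $y_{j-1}$, the function $g_j$ is monotonic. Privacy follows by composition.

With probability at least $1-\beta$, all $J+1$ calls meet their guarantees. Assume this, and write $S_j=g_j(V-U_j)$, where $U_j$ obeys the bound of Corollary 4.2(b).

Each $S_j$ is contained in $f(V)$, and $f(V)\in L$. By induction, $y_j\subseteq f(V)$ for all $j$. Since $y_j$ contains both $y_{j-1}$ and $S_j$, we also have
$$(f(V-U_j)\setminus y_j)\cap R_j=\emptyset.\tag{4}$$
For $j=J$, this says that $f(V-U_J)\subseteq y_J$. So $U_J$ explains the output.

It remains to bound $|U_J|$. Let $\kappa=\frac{m+1}{\varepsilon'}\ln\frac{4|A|}{\beta'}$. Since $|g_0(V)|\le1$, the choice $U^*=\emptyset$ gives $|U_0|\le\kappa$. For $j<J$, equation (4) and Lemma 6.1 give $|g_{j+1}(V-U_j)|\le m$. The choice $U^*=U_j$ then gives $|U_{j+1}|\le|U_j|+\kappa$. Hence $|U_J|\le(J+1)\kappa$, which is the stated bound. ∎

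## 7 LOWER BOUNDS

The lower bounds hold already when $\ell=1$ and every user owns one tuple. We take $\rho$ to be an integer.

**Theorem 7.1.** *Let $L$ be any finite lattice with $|L|\ge2$. Let the tuples be elements of $L$, and let $f(V)$ be their join. Every $\varepsilon$-DP mechanism of radius $\rho$ for $f$ has $\rho+1\ge\frac1\varepsilon\ln|L|$.*

*Proof.* Fix $y\ne\bot$, and let $\rho+1$ users each own a copy of $y$. The only output that $\rho$ users can explain is $y$. By group privacy, the mechanism returns $y$ on the empty instance with probability at least $(1-\beta)e^{-\varepsilon(\rho+1)}$.

On the empty instance, every output other than $\bot$ is a failure. Hence
$$e^{\varepsilon(\rho+1)}\ge\frac{1-\beta}\beta(|L|-1)\ge2(|L|-1)\ge|L|.\qquad∎$$

The same proof, applied to set union and the singletons of $\{0,1\}^b$, shows that the term $\mathrm{bits}(f(V))/\varepsilon$ in Corollary 4.2(a) is needed up to a constant factor.

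**Theorem 7.2.** *Let the tuples be vectors in $[D]^d$, and let $f(V)$ be their coordinatewise maximum. Every $\varepsilon$-DP mechanism $M$ of radius $\rho$ for $f$ has*
$$\rho+1\ge\frac d{10\varepsilon}\ln\frac{d(D+1)}\beta.$$

*Proof.* Let $\theta=\frac1\varepsilon\ln\frac d{6\beta}$. We first prove that
$$\rho\ge\frac d4(\theta-1).\tag{5}$$
We may assume $\theta\ge1$. Put $t=\lfloor\theta\rfloor$ and $k=\lceil d/2\rceil$. We may also assume $\rho<kt$, since otherwise (5) holds.

For a set $S$ of coordinates, let $V_S$ contain, for each $i\in S$, a fixed set of $t$ users who own the $i$-th unit vector. Let $N_S$ be the set of positive coordinates of $M(V_S)$. If the output is explained by $\rho$ users, then $N_S\subseteq S$ and $|N_S|\ge|S|-\rho/t$. Therefore
$$\binom dk\cdot\frac23\Big(k-\frac\rho t\Big)\le\sum_{|S|=k}\ \sum_{i\in S}\Pr[i\in N_S\subseteq S].$$

Put $T=S\setminus\{i\}$. By group privacy, the term for $(S,i)$ is at most $e^{\varepsilon t}\Pr[N_T\setminus T=\{i\}]$. For a fixed $T$, these events are disjoint, and each is a failure on $V_T$. The double sum is thus at most
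$$\binom d{k-1}e^{\varepsilon t}\beta\le\binom dk\cdot\frac k{d-k+1}\cdot\frac d6\le\binom dk\cdot\frac k3.$$
It follows that $\rho\ge kt/2$, which proves (5).

Theorem 7.1 gives $\frac d\varepsilon\ln(D+1)\le\rho+1$, and in particular $\frac d\varepsilon\le\frac{\rho+1}{\ln2}$. Since $\varepsilon\le1$ and $1+\ln6<3$, inequality (5) gives
$$\frac d\varepsilon\ln\frac d\beta\le4\rho+\frac{3d}\varepsilon\le9(\rho+1).$$
Adding the two bounds proves the theorem. ∎

*Remark.* The proof of (5) also applies to group-by counts when $D\ge\theta$. Under $(\varepsilon,\delta)$-DP, the factor $\beta$ in the bound on the double sum becomes at most $\beta+dt\delta$. Taking $t=\lfloor\frac1\varepsilon\ln\frac d{12}\rfloor$ shows that, for large $d$, radius $\Omega(\frac d\varepsilon\log d)$ is still necessary whenever $\delta\le\varepsilon/(d\ln d)$.

**Theorem 7.3.** *Let the tuples be numbers in $\{1,\dots,D\}$, and let $f(V)$ be their maximum. Every $\varepsilon$-DP mechanism $M$ of exact radius $\rho$ for $f$ has $\rho+1\ge(D+1)/6$.*

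*Proof.* Assume $\rho<D$. Let user $a$ own the number $a$, and identify an instance with its set of users. If $|S|=\rho+1$, then $M(S)\in S$ with probability at least $\frac23$. Hence
$$\frac23\binom D{\rho+1}\le\sum_{|T|=\rho}\ \sum_{a\notin T}\Pr[M(T\cup\{a\})=a]\le e^\varepsilon\sum_{|T|=\rho}\ \sum_{a\notin T}\Pr[M(T)=a]\le e\binom D\rho.$$
This gives $D-\rho\le\frac{3e}2(\rho+1)\le5(\rho+1)$. ∎

So exact answers are too expensive for numbers. If we view the maximum as a one-tuple relation, we obtain a query with $O(\log D)$-bit answers that is not monotonic under inclusion. Thus Corollary 4.2(a) fails by an exponential margin without monotonicity.

## 8 SPECIFIC FUNCTIONS

### 8.1 Group-by Sum and Count

Suppose each tuple has a group in $\{1,\dots,d\}$ and a nonnegative integer value. Let $\psi_i(x)$ be the total value of the tuples of $V(x)$ in group $i$, and let $f_i(V)=\sum_x\psi_i(x)$. This includes counting $d$ graph patterns under node-DP.

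Following the linear program of [14], we allow fractional deletions $w_u\in[0,1]$. Write $w(x)=\sum_{u\in x}w_u$. For $y\in\mathbb R^d_{\ge0}$, define
$$\widetilde{\mathrm{len}}(V,y)=\min\Big\{\sum_uw_u:\ \sum_x\psi_i(x)\max\{0,1-w(x)\}\le y_i\ \text{ for all }i\Big\}.$$

This is the value of a linear program. It is convex and nonincreasing in $y$, it is at most the number of users, and it does not depend on $y_i$ once $y_i\ge f_i(V)$. It also satisfies the two inequalities of Lemma 3.1. Indeed, a solution for $V$ is feasible for any down neighbor, and a solution for the down neighbor becomes feasible for $V$ when the witness is given weight 1.

One fractional solution can be rounded for all groups together. The proof adds a vertex argument to the split into heavy and light users in [14, Lemma 5.7].

**Lemma 8.1.** *For every $y\in\mathbb R^d_{\ge0}$, we have $\mathrm{len}(V,y)\le\ell\cdot\widetilde{\mathrm{len}}(V,y)+d$.*

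*Proof.* Let $w$ be optimal, and let $H=\{u:w_u\ge1/\ell\}$. For $u\notin H$, let $c_{iu}$ be the sum of $\psi_i(x)$ over the sets $x$ that contain $u$ and avoid $H$. Consider the following program in variables $v_u\in[0,1]$ for $u\notin H$:
$$\text{minimize }\sum_{u\notin H}v_u\quad\text{subject to}\quad\sum_{u\notin H}c_{iu}v_u\ge\ell\sum_{u\notin H}c_{iu}w_u\ \text{ for all }i.$$
The point $v=\ell w$ is feasible, and an optimal vertex has at most $d$ fractional coordinates. Its support $W$ therefore satisfies $|H\cup W|\le\ell\sum_uw_u+d$.

Each tuple has at most $\ell$ owners. So deleting $W$ from $V-H$ lowers $f_i$ by at least
$$\frac1\ell\sum_{u\in W}c_{iu}\ge\sum_{u\notin H}c_{iu}w_u=\sum_{x\cap H=\emptyset}\psi_i(x)\,w(x).$$
Hence $f_i(V-(H\cup W))\le\sum_{x\cap H=\emptyset}\psi_i(x)(1-w(x))\le y_i$. ∎

With $\widetilde{\mathrm{len}}$ as the score, the tilted distribution is log-concave. We use the following consequence of the results of Lovász and Vempala [21]. Given an evaluation oracle for a convex function $\varphi:[0,2]^d\to[0,B]$, one can sample within total variation distance $\gamma$ of the density proportional to $e^{-\varphi}$, using $\mathrm{poly}(d,B,\log\frac1\gamma)$ oracle calls and arithmetic operations.

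> **Algorithm 4:** `ApproxTiltedInverse`
>
> **Input:** an instance $V$, a bound $D$, and parameters $\varepsilon,\beta$
>
> Set $J\leftarrow\lfloor\log_2D\rfloor+1$, $\varepsilon'\leftarrow\frac\varepsilon{2J}$, $\beta'\leftarrow\frac\beta{4J}$, $\lambda\leftarrow4\ln\frac d{\beta'}$, and $\gamma\leftarrow\frac14\varepsilon'\beta'8^{-d}$. Start with $y\leftarrow0$ and $\sigma\leftarrow D$.
>
> Repeat $J$ times:
>
> 1. Sample $z\in[0,2)^d$ within total variation distance $\gamma$ of the density proportional to $\exp\big(-\varepsilon'\,\widetilde{\mathrm{len}}(V,y+\sigma z)-\lambda\sum_iz_i\big)$.
> 2. Set $k\leftarrow\lfloor4z\rfloor\in[7]^d$. With probability $\beta'$, replace $k$ by a uniform element of $[7]^d$.
> 3. Set $y_i\leftarrow y_i+\frac\sigma4\max\{k_i-1,0\}$ for all $i$. Then set $\sigma\leftarrow\sigma/2$.
>
> Return $\lceil y\rceil$.

**Theorem 8.2.** *For group-by sums, `ApproxTiltedInverse` is $\varepsilon$-DP and runs in time polynomial in the input length, $d$, $\log D$, $\log\frac1\varepsilon$, and $\log\frac1\beta$. On every $V$ with $f(V)\in[D]^d$, it has radius*
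$$O\Big(\frac{\ell d}\varepsilon\log^2D\cdot\log\frac{d\log D}\beta\Big).$$

*Proof.* The running time follows from the sampler and linear programming.

For privacy, note that only $k$ is kept from each round. With exact sampling, $k$ would be $\varepsilon'$-DP by the argument of Theorem 4.1, and each value of $k$ would have probability at least $\beta'8^{-d}$. The sampling error therefore changes each probability by a factor in $[1-\varepsilon'/4,\,1+\varepsilon'/4]$. Since $\frac{1+\varepsilon'/4}{1-\varepsilon'/4}\le e^{\varepsilon'}$, each round is $2\varepsilon'$-DP, and the total is $\varepsilon$.

For the radius, let $\kappa=\frac1{\varepsilon'}\big(d(\lambda+\ln2)+\ln\frac1{\beta'}\big)$. We show that after $j$ rounds, except with probability $4j\beta'$,
$$y\le f(V)\qquad\text{and}\qquad\widetilde{\mathrm{len}}(V,y+\sigma\mathbf1)\le j\kappa.\tag{6}$$
This holds for $j=0$. Assume it holds for $j$. At a cost of $2\beta'$ in probability, we may assume that $z$ is an exact sample and that $k$ is not replaced.

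Let $a_i=(f_i(V)-y_i)/\sigma\ge0$. Given the other coordinates, the density of $z_i$ on $[a_i,2)$ is proportional to $e^{-\lambda z_i}$. So $\Pr[z_i>a_i+\frac14]\le e^{-\lambda/4}=\beta'/d$. Since $\frac{k_i-1}4\le z_i-\frac14$, the updated vector $y'$ satisfies $y'\le f(V)$ except with probability $\beta'$.

On $[1,2)^d$, we have $\widetilde{\mathrm{len}}(V,y+\sigma z)\le j\kappa$. The normalizer is thus at least $e^{-\varepsilon'j\kappa}\big(\frac{e^{-\lambda}}{2\lambda}\big)^d$. The region where $\widetilde{\mathrm{len}}(V,y+\sigma z)>(j+1)\kappa$ has weight at most $e^{-\varepsilon'(j+1)\kappa}\lambda^{-d}$. Its probability is therefore at most $e^{-\varepsilon'\kappa}(2e^\lambda)^d=\beta'$. Since $z_i<\frac{k_i+1}4$, we have $y+\sigma z\le y'+\frac\sigma2\mathbf1$. This proves (6) for $j+1$.

At the end, $\sigma<1$. By (6) and Lemma 8.1, some $U$ with $|U|\le\ell J\kappa+d$ satisfies $f_i(V-U)<y_i+1$ for all $i$. All values of $f$ are integers, so $f(V-U)\le\lceil y\rceil\le f(V)$. ∎

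### 8.2 Degree Distribution

Consider graphs with at most $n$ nodes under node-DP, where $n$ is public. Let $c_i(G)$ be the number of nodes of degree at least $i$. The cumulative histogram $(c_1,\dots,c_n)$ is monotonic.

Let $h(G)$ be the smallest $h$ such that at most $h$ nodes have degree greater than $h$. This function is monotonic too. The graph has at least $h(G)$ nodes of degree at least $h(G)$, so $h(G)\le\sqrt{2|E(G)|}$.

**Corollary 8.3.** *There is an $\varepsilon$-node-DP mechanism for the cumulative degree histogram whose radius on $G$ is $O\big(\frac{h(G)+1}\varepsilon\log\frac n\beta\big)$. It needs no degree bound.*

*Proof.* Apply Theorem 5.2 twice, each time with parameters $\varepsilon/2$ and $\beta/2$. The first call evaluates $h$. It returns $k$ with $h(G-U_0)\le k\le h(G)$, where $|U_0|=O(\frac1\varepsilon\log\frac n\beta)$. The second call, skipped if $k=0$, evaluates $(c_1,\dots,c_k)$. Its output is explained by a set $U_1$ of $O(\frac k\varepsilon\log\frac n\beta)$ nodes. Return zero for all remaining coordinates.

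At most $k$ nodes of $G-U_0$ have degree greater than $k$. These nodes, together with $U_0\cup U_1$, explain the entire output. ∎

### 8.3 Connectivity, Spans, and Hierarchical Clustering

In these examples $\beta$ is constant, and a user may contribute several edges or vectors. A single user can then generate any element of the lattice, so Theorem 7.1 applies.

*Connectivity.* Users contribute edges on $n$ public vertices, and $f(V)$ is the set of connected pairs. The lattice of partitions has height $n-1$, with $|A|\le n^2$ and $\log|L|=\Theta(n\log n)$. Corollary 4.2(b) gives exact radius $O(\frac n\varepsilon\log n)$, which is optimal.

*Spans.* Users contribute vectors in $\mathbb F_q^d$, where $d\ge2$, and $f(V)$ is their span. The lattice has height $d$, with $|A|=q^d$ and $\log|L|=\Theta(d^2\log q)$. Corollary 4.2(b) gives exact radius $O(\frac{d^2}\varepsilon\log q)$, which is optimal under pure DP.

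*Single-linkage clustering.* Users contribute edges on $n$ public vertices, with similarities in $\{1,\dots,D\}$. The answer contains $(\{a,b\},k)$ if $a$ and $b$ are connected through edges of similarity at least $k$. The possible answers are the nested sequences of $D$ partitions, and they are closed under intersection. Each is generated by a weighted forest, and $\log|L|=\Theta(n\log(nD))$. Here the height is $(n-1)D$, and the natural vector encoding has $\binom n2$ coordinates. Theorem 6.2 avoids both costs. It gives radius $O(\frac n\varepsilon\log^4(nD))$, within a factor $O(\log^3(nD))$ of optimal.

## 9 FUTURE WORK

Theorem 6.2 is not tight. Its overhead is large when $\log|A|$ is comparable to $\log|L|$. We do not know whether radius $O(\frac1\varepsilon\log|L|\log\log|L|)$ is achievable for every finite lattice at constant $\beta$. Theorem 7.2 with $D=1$ shows that no better general bound is possible.

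A related question is whether closure under intersection can be dropped, so that the radius depends on the number of possible answers rather than on the size of the lattice they generate. It also remains to determine which set-valued queries admit exact answers in polynomial time.
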